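\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}[section]

\newcommand{\calS}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}_{y,0}}
\DeclareMathOperator{\bel}{bel}
\DeclareMathOperator{\pl}{pl}
\DeclareMathOperator{\fid}{fid}
\DeclareMathOperator{\cc}{cc}

\begin{document}

\title{\Large Inferential Models as Fiducial Confidence Curves: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui and Hannig showed that an inferential model is encoded by a nested family of principle assertions, and that these sets form a confidence curve calibrated by fiducial probability. We give a short, self-contained proof. The principle assertions are the sublevel sets of the belief against a single parameter value. One inequality controls both their coverage and their fiducial probability, and their belief is bounded by picking the smallest of $n$ independent predictive sets. Three equalities in the original statements are false as printed. We give a counterexample and prove them under the conditions that the original argument needs.
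\end{abstract}

\noindent{\bf keywords}
Belief function, Confidence curve, Fiducial inference, Inferential model, Nested random set

\section{Introduction}

An inferential model (IM) turns data into degrees of belief that obey frequentist error bounds and require no prior \citep{ML2013}. Its starting point is an equation linking the data and the parameter to an auxiliary variable of known distribution. Such an equation also drives the fiducial argument of \citet{Fisher1930} and its descendants, Dempster--Shafer theory \citep{Dempster2008} and generalized fiducial inference \citep{Hannig2016}. A third tradition reports confidence sets of all levels at once, through a confidence curve (CC) \citep{Birnbaum1961,SH2016}.

The main result of \citet{CH2022}, their Theorem~4.2 together with the Theorem~3.3 on which it rests, ties the three together.\footnote{All numbering and all comments on that paper refer to the arXiv version of May 2022.} For a nested predictive set there is a smallest assertion $A_{\alpha,y}$ of belief at least $\alpha$, called a principle assertion. These assertions are confidence sets, and their coverage is read off from their fiducial probability. The original proof builds auxiliary sets as unions of intersections over the range of the predictive set, appeals to continuity of measure along that range, maps the sets to the parameter space, and selects a special version of the fiducial distribution.

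The shortest route in the literature known to us goes through possibility theory. \citet[Section~3.4]{LM2020} reduce a nested IM to a contour function by the formula
\begin{equation}\label{eq:sup}
 P(\calS\cap K\neq\emptyset)=\sup_{u\in K}P(u\in\calS).
\end{equation}
For IMs given by a contour, fiducial probability is matched with coverage by \citet{Martin2023} in group models and by \citet{Raner2026} for smooth invertible associations. On this route the existence of principle assertions is contained in \eqref{eq:sup}, which is quoted as known. Nestedness alone does not imply \eqref{eq:sup}; conditions for it are studied by \citet{MCG2004}.

We borrow the contour from this literature, but we do not use \eqref{eq:sup}. Monotonicity of belief already forces $A_{\alpha,y}$ to be a sublevel set of $\theta\mapsto\bel_y(\Theta\setminus\{\theta\})$. The confidence curve theorem then follows from one inequality, applied once with the data random and once with the parameter random. This needs no nestedness, no construction on the range of the predictive set, and no special fiducial version. Nestedness serves only to show $\bel_y(A_{\alpha,y})\geq\alpha$, and there we use just the fact that one of $n$ nested sets is the smallest.

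The printed statements need two corrections. First, they include three equalities that fail for a single Bernoulli observation: belief equals fiducial probability on principle assertions, coverage equals fiducial probability, and the recalibrated curve is exact. We prove them when the data and parameter determine the auxiliary variable, and more generally whenever the identities used in the original proof are true. Exactness also requires an absence of atoms, which we show is necessary and sufficient. Second, the existence of principle assertions requires some regularity, so we make a measurability convention for nested sets explicit. All other assertions of the two theorems are proved under their original hypotheses.

Section~\ref{s:IM} fixes notation and proves the inequality. Section~\ref{s:fid} treats principle assertions and their fiducial probability. Section~\ref{s:cc} proves the confidence curve theorem and shows why the corrections are needed. Section~\ref{s:disc} closes with some remarks.

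\section{Inferential models in brief}\label{s:IM}

An IM is specified in three steps.

{\em Association-step:} Under each $\theta\in\Theta$, the data $Y$ and an auxiliary variable $U$ satisfy $a(Y,\theta,U)=0$. The law of $U$ is known and free of $\theta$, and $U^\star$ denotes another variable with this law. Write $\Theta_y(u)=\{\theta:a(y,\theta,u)=0\}$ and $\Theta_y(K)=\bigcup_{u\in K}\Theta_y(u)$.

{\em Predict-step:} Choose a random subset $\calS$ of the range of $U$, and put
\[
 \gamma(u)=P(u\in\calS),\qquad S_\alpha=\{u:1-\gamma(u)<\alpha\}.
\]
The usual calibration condition is $P(\gamma(U^\star)\leq\alpha)\leq\alpha$ for $\alpha\in(0,1)$. Equivalently,
\begin{equation}\label{eq:valid}
 P(U^\star\in S_\alpha)\geq\alpha\quad\text{for all }\alpha\in[0,1].
\end{equation}

{\em Combine-step:} Let $P_y$ be $P$ conditioned on the event $\{\Theta_y(\calS)\neq\emptyset\}$, which must have positive probability for the IM to be defined. Belief and plausibility are
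\[
 \bel_y(A)=P_y(\Theta_y(\calS)\subset A),\qquad \pl_y(A)=1-\bel_y(\Theta\setminus A).
\]
As in \citet{CH2022}, outer probability is used where needed. Thus $1-\bel_y(A)$ is the supremum of $P_y(E)$ over events $E$ on which $\Theta_y(\calS)\not\subset A$.

Our two objects of study are
\begin{equation}\label{eq:def}
 \cc_y(\theta)=\bel_y(\Theta\setminus\{\theta\}),\qquad
 A_{\alpha,y}=\{\theta:\cc_y(\theta)<\alpha\}.
\end{equation}
Levels $\alpha$ range over $[0,1]$, and $\inf\emptyset=1$. Probability spaces are complete. Statements about the coverage or fiducial probability of a set presuppose that the event in question is measurable.

Let $\M=\{u:\Theta_y(u)\neq\emptyset\}$. We will refer to two conditions on the data $y$:
\begin{gather}
 P(U^\star\in\M)=1;\tag{M}\label{eq:M}\\
 \text{for each $\theta$, at most one $u$ solves $a(y,\theta,u)=0$.}\tag{U}\label{eq:U}
\end{gather}
Condition \eqref{eq:M} is that of \citet{CH2022}. Condition \eqref{eq:U} holds for every pivotal equation, and for every data generating equation that is one-to-one in $u$.

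The inequality below is the standard step in proofs of validity; compare the proof of Lemma~2.1 in \citet{CH2022}.

\begin{lemma}\label{l:key}
If $a(y,\theta,u)=0$, then $\cc_y(\theta)\leq 1-\gamma(u)$. Equality holds under \eqref{eq:valid}, \eqref{eq:M} and \eqref{eq:U}.
\end{lemma}

\begin{proof}
When $u\in\calS$, the set $\Theta_y(\calS)$ contains $\theta$ and so is nonempty. Hence
\begin{equation}\label{eq:key}
 \gamma(u)\leq P_y(u\in\calS)\leq 1-\cc_y(\theta).
\end{equation}
Under \eqref{eq:U} we have $\{u\in\calS\}=\{\theta\in\Theta_y(\calS)\}$, so the second inequality is an equality. Under \eqref{eq:valid} and \eqref{eq:M}, each $S_\alpha$ with $\alpha>0$ contains some $u'\in\M$, and $P(\Theta_y(\calS)\neq\emptyset)\geq\gamma(u')>1-\alpha$. Thus $P_y=P$, and the first inequality is an equality too.
\end{proof}

We call $\calS$ {\em nested} if any two of its realizations are comparable by inclusion. Our measurability convention is that this comparison is an event: the set $\{(\omega,\omega'):\calS(\omega)\subset\calS(\omega')\}$ is product measurable. This is automatic in both standard settings.
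\begin{itemize}
\item Let $\calS=K_T$, with $T$ a real random variable and $(K_t)$ an increasing family of sets. Then $\{(s,t):K_s\subset K_t\}$ is the union of $\{s\leq t\}$ and countably many squares, one for each maximal nondegenerate interval on which $K_t$ is constant.
\item For random closed sets in $\mathbb R^d$, inclusion means that every rational open ball meeting the first set meets the second.
\end{itemize}

\section{Principle assertions and the fiducial distribution}\label{s:fid}

Under \eqref{eq:M}, the generalized fiducial distribution involves no conditioning. One draws $U^\star$ and picks $\theta^\star\in\Theta_y(U^\star)$ by a measurable, possibly random, rule. Each rule gives a version $\fid_y(A)=P(\theta^\star\in A)$. All we shall use is that $a(y,\theta^\star,U^\star)=0$ almost surely.

We first show that the sets in \eqref{eq:def} are the principle assertions. The last step of the proof is the device known in analysis as the tensor power trick.

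\begin{theorem}\label{t:principle}
Fix any data $y$.
\begin{enumerate}
\item[(a)] The sets $A_{\alpha,y}$ increase with $\alpha$, and $A_{\alpha,y}$ is the intersection of all $A$ with $\bel_y(A)\geq\alpha$.
\item[(b)] If $\calS$ is nested, then $\bel_y(A_{\alpha,y})\geq\alpha$, with equality for all $\alpha$ in the range of $\bel_y$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The sets increase by definition. Since belief is monotone, some set of belief at least $\alpha$ omits $\theta$ if and only if $\Theta\setminus\{\theta\}$ has belief at least $\alpha$, that is, $\theta\notin A_{\alpha,y}$.

(b) Let $E$ be an event on which $\Theta_y(\calS)\not\subset A_{\alpha,y}$. We must show $P_y(E)\leq1-\alpha$. For $\omega\in E$, pick $u\in\calS(\omega)$ and $\theta\in\Theta_y(u)\setminus A_{\alpha,y}$. By \eqref{eq:key},
\[
 P_y\bigl(\calS\supset\calS(\omega)\bigr)\leq P_y(u\in\calS)\leq1-\cc_y(\theta)\leq1-\alpha.
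\]
Draw $n$ outcomes independently from $P_y$. If all lie in $E$, then one of them lies in $E$ and has its set contained in the other $n-1$ sets. The union bound and Fubini's theorem give
\[
 P_y(E)^n\leq n\int_E P_y\bigl(\calS\supset\calS(\omega)\bigr)^{n-1}\,P_y(d\omega)\leq n(1-\alpha)^{n-1}.
\]
Take $n$th roots and let $n\to\infty$. Finally, if $\bel_y(A)=\alpha$ for some $A$, then $A_{\alpha,y}\subset A$ by (a), so $\bel_y(A_{\alpha,y})\leq\alpha$.
\end{proof}

For nested $\calS$ we conclude that $\bel_y(A)\geq\alpha$ exactly when $A\supset A_{\alpha,y}$. So $\bel_y(A)=\sup\{\alpha:A_{\alpha,y}\subset A\}$, and the principle assertions determine the IM.

We turn to their fiducial probability. The bound $\bel_y\leq\fid_y\leq\pl_y$ of \citet[Proposition~1]{ML2013} and \citet[Theorem~3.1]{CH2022} comes as a by-product.

\begin{theorem}\label{t:fid}
Assume \eqref{eq:valid} and \eqref{eq:M}, and take any version of $\fid_y$.
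\begin{enumerate}
\item[(a)] $\fid_y(A_{\alpha,y})\geq P(U^\star\in S_\alpha)\geq\alpha$, and $\bel_y(A)\leq\fid_y(A)\leq\pl_y(A)$ for all measurable $A$.
\item[(b)] Under \eqref{eq:U}, $\fid_y(A_{\alpha,y})=P(U^\star\in S_\alpha)$. If also $\calS$ is nested and $\gamma(U^\star)\sim U(0,1)$, then $\bel_y(A_{\alpha,y})=\fid_y(A_{\alpha,y})=\alpha$ for all $\alpha\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{l:key} at $(y,\theta^\star,U^\star)$ gives
\begin{equation}\label{eq:fid}
 \cc_y(\theta^\star)\leq1-\gamma(U^\star)\quad\text{almost surely},
\end{equation}
with equality under \eqref{eq:U}. So $U^\star\in S_\alpha$ implies $\theta^\star\in A_{\alpha,y}$, and conversely under \eqref{eq:U}. This proves the first claim of each part. For $\alpha=\bel_y(A)$ we have $A\supset A_{\alpha,y}$, hence $\fid_y(A)\geq\bel_y(A)$. Complements give the upper bound. In the last case of (b), $\alpha\leq\bel_y(A_{\alpha,y})\leq\fid_y(A_{\alpha,y})=\alpha$.
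\end{proof}

Although no proof here depends on it, the original de-pivoting formula can be recovered: if $\calS$ is nested and $P_y=P$, then $A_{\alpha,y}=\Theta_y(S_\alpha)$. Lemma~\ref{l:key} gives the inclusion $\supset$. For the other, a realization not contained in $S_\alpha$ has a point $u$ with $P(u\in\calS)\leq1-\alpha$. The argument with $n$ draws then gives $\bel_y(\Theta_y(S_\alpha))\geq\alpha$, and Theorem~\ref{t:principle}(a) applies.\footnote{For $\alpha>0$, our $S_\alpha$ is also the principle nested set $\bigcup_{\beta<\alpha}I_\beta$ of \citet{CH2022}, where $I_\beta$ is the intersection of the realizations $S$ with $P(\calS\subset S)\geq\beta$. If $1-\gamma(u)<\beta$, every such $S$ contains $u$, so $u\in I_\beta$. If $u\in I_\beta$, every realization $S$ missing $u$ has $P(\calS\subset S)<\beta$, and taking the largest of $n$ draws gives $1-\gamma(u)\leq\beta$.}

\section{From inferential models to confidence curves}\label{s:cc}

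\begin{definition}
A function $c_y(\theta)$ with values in $[0,1]$ is a {\em conservative CC} if $P_\theta(c_Y(\theta)<\alpha)\geq\alpha$ for all $\theta$ and all $\alpha\in(0,1)$. It is an {\em exact CC} if equality always holds, that is, if $c_Y(\theta)\sim U(0,1)$ under each $P_\theta$.
\end{definition}

Here is the main theorem. It does not assume that $\calS$ is nested. By Theorem~\ref{t:principle}(a), whenever a smallest assertion of belief at least $\alpha$ exists, it is the set $A_{\alpha,y}$ below.

\begin{theorem}\label{t:main}
Assume \eqref{eq:valid}.
\begin{enumerate}
\item[(a)] Each $A_{\alpha,Y}$ is a confidence set of level $\alpha$, and $\inf\{\alpha:\theta\in A_{\alpha,y}\}=\cc_y(\theta)$ is a conservative CC.
\item[(b)] If \eqref{eq:M} holds for all $y$, then for any versions of $\fid_y$,
\[
 \cc'_y(\theta):=\inf\{\fid_y(A_{\alpha,y}):\theta\in A_{\alpha,y}\}\geq\cc_y(\theta).
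\]
\item[(c)] If \eqref{eq:U} also holds for all $y$, then for all $\theta$, $y$ and $\alpha$,
\begin{equation}\label{eq:match}
 P_\theta(\theta\in A_{\alpha,Y})=P(U^\star\in S_\alpha)=\fid_y(A_{\alpha,y}).
\end{equation}
In this case $\cc'$ is an exact CC if and only if the law of $\gamma(U^\star)$ has no atoms.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $V=1-\gamma(U)$. Lemma~\ref{l:key} at $(Y,\theta,U)$ gives
\begin{equation}\label{eq:samp}
 \cc_Y(\theta)\leq V\quad\text{almost surely}.
\end{equation}
Hence
\[
 P_\theta(\theta\in A_{\alpha,Y})=P_\theta(\cc_Y(\theta)<\alpha)\geq P(V<\alpha)=P(U^\star\in S_\alpha)\geq\alpha.
\]
Both infima in the theorem run over $\alpha>\cc_y(\theta)$. This gives (a), and also (b) because $\fid_y(A_{\alpha,y})\geq\alpha$.

In case (c), both \eqref{eq:fid} and \eqref{eq:samp} are equalities, which gives \eqref{eq:match}. With $F$ the distribution function of $V$, it follows that
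\[
 \cc'_Y(\theta)=\inf_{\alpha>V}F(\alpha-)=F(V)\quad\text{almost surely}.
\]
This variable is uniform if $F$ is continuous, and it has an atom if $V$ does.
\end{proof}

The proof is now complete, and the rest of this section concerns the corrections. The original proof asserts both identities in \eqref{eq:match} without assuming \eqref{eq:U}. Our argument covers every case in which they are true.

\begin{proposition}\label{p:sharp}
Assume \eqref{eq:valid} and that \eqref{eq:M} holds for all $y$, and fix versions of $\fid_y$. The first identity in \eqref{eq:match} holds for all $\alpha$ if and only if \eqref{eq:samp} is almost surely an equality. The same is true of the second identity and \eqref{eq:fid}. Equality in \eqref{eq:fid} can replace \eqref{eq:U} in Theorem~\ref{t:fid}, and equality in both, for all $\theta$ and $y$, can replace it in Theorem~\ref{t:main}.
\end{proposition}

\begin{proof}
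Let $Z\leq W$ take values in $[0,1]$. Then $P(Z<\alpha)-P(W<\alpha)=P(Z<\alpha\leq W)$. By considering rational $\alpha$, this vanishes for all $\alpha$ if and only if $Z=W$ almost surely. The two theorems used \eqref{eq:U} only to obtain these equalities.
\end{proof}

\begin{example}[The equalities can fail without \eqref{eq:U}]\label{ex:bern}
Let $Y=1\{U\leq\theta\}$ with $U\sim U(0,1)$ and $\theta\in[0,1]$. Take the default predictive set $\calS=\{u:|2u-1|<T\}$, where $T\sim U(0,1)$. It is nested and $\gamma(U^\star)$ is uniform. Since $\Theta_1(u)=[u,1]$ and $\Theta_0(u)=[0,u)$, condition \eqref{eq:M} holds. So every hypothesis of the original Theorems~3.3 and~4.2 is met.

Here $\cc_1(\theta)=(1-2\theta)_+$ and $\cc_0(\theta)=(2\theta-1)_+$. For $\alpha>0$,
\[
 A_{\alpha,1}=\Bigl(\frac{1-\alpha}2,1\Bigr],\qquad
 A_{\alpha,0}=\Bigl[0,\frac{1+\alpha}2\Bigr),\qquad
 \bel_y(A_{\alpha,y})=\alpha.
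\]
Every version has $\theta^\star\geq U^\star$ when $y=1$ and $\theta^\star<U^\star$ when $y=0$. Therefore $\fid_y(A_{\alpha,y})\geq(1+\alpha)/2$, which exceeds the belief for $0<\alpha<1$. For such $\alpha$, the coverage is $1$ at $\theta=1/2$ and $(1+\alpha)/2$ at $\theta=(1-\alpha)/2$. It cannot equal a fiducial probability, which is free of $\theta$. Finally $\cc'\geq1/2$ everywhere, so $\cc'$ is not even conservative.
\end{example}

Atoms are a separate obstacle to exactness. For $Y=\theta-U$ with $U\sim N(0,1)$ and $\calS=\Theta=\mathbb R$, conditions \eqref{eq:valid}, \eqref{eq:M} and \eqref{eq:U} all hold, yet $\cc'\equiv1$.

\begin{example}[Existence can fail without the measurability convention]\label{ex:omega}
We adapt Example~1.1 of \citet{GV2017}. Keep $Y=\theta-U$ and observe $y=0$, so that $\Theta_0(\calS)=\calS$. Let $N$ be a subset of the Cantor set, well ordered by $\prec$ in type $\omega_1$. On the sample space $N$, give countable sets probability $0$ and their complements probability $1$. The sets $\calS(\omega)=\mathbb R\setminus\{u\in N:u\prec\omega\}$ are pairwise comparable. Also $\gamma=0$ on $N$ and $\gamma=1$ elsewhere, so \eqref{eq:valid} holds.

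Each $\mathbb R\setminus\{u\}$ with $u\in N$ has belief $1$, so a smallest set of belief $1$ would miss $N$. But every realization meets $N$, so a set missing $N$ has belief $0$.
\end{example}

Another way to exclude this example is to require that every family of realizations has a countable coinitial subfamily. Conditions of this kind are what justify continuity of measure along a chain \citep[Proposition~2.9 and Corollary~2.11]{GV2017}. Theorem~\ref{t:principle}(b) holds in that setting too. The events $\{u\in\calS\}$ chosen in its proof form a chain, each has $P_y$-probability at most $1-\alpha$, and countably many of them then cover $E$.

\section{Discussion}\label{s:disc}

The link between IMs, fiducial distributions and confidence curves rests on two separate facts. The first is that $\cc_y(\theta)\leq1-\gamma(u)$ on the solution set of the association. Sampling moves along this set with $\theta$ fixed, and the fiducial argument moves along it with $y$ fixed. In both cases $u$ has the same law. Coverage and fiducial probability therefore share a lower bound, and they coincide when the inequality is an equality.

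The second fact is that a finite chain of sets has a smallest member. It is needed only to show that the curve retains all the information in a nested IM.

With discrete data the inequality can be strict, as in Example~\ref{ex:bern}. The curve $\cc$ remains conservative, but recalibrating it by fiducial probability can destroy its coverage. For a different probabilistic summary of an IM in discrete models, see \citet{MP2026}.

\end{document}
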